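\documentclass[conference,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Gl}{\underline{G}}
\newcommand{\Gu}{\overline{G}}

\title{A Sharp Threshold and a Staircase in the Pseudoweight Distribution of Regular LDPC Codes of Large Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The growth rate of the ensemble-average degree-$M$ AWGN-pseudoweight distribution, introduced by Flanagan, is an upper bound on the growth rate of a typical $(j,k)$-regular low-density parity-check code. We determine how far this bound can be improved when the design rate is fixed, $k$ is large, and the cover degree $M$ is at least a suitable power of $k$. At relative pseudoweights between $(4+\epsilon)/k$ and $1-\epsilon$, the bound is exact for almost every code. At relative pseudoweight $a/k$ with $a<4$ fixed, it is not. Apart from an explicit sequence of values of $a$, the typical growth rate is $\log M-T\log k+O(1)$, where the integer $T$ is an explicit step function of $a$. No $(j,k)$-regular code has a smaller growth rate, up to the $O(1)$ term.
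\end{abstract}

\section{Introduction}

Linear-programming and message-passing decoders are affected by the codewords of all finite covers of a Tanner graph \cite{VK,FWK}. Flanagan \cite{Flanagan} sorted the resulting pseudocodewords by cover degree $M$. For the $(j,k)$-regular low-density parity-check (LDPC) ensemble, he expressed the growth rate $G_M(\alpha)$ of their expected number at AWGN-pseudoweight $\alpha n$ as a finite-dimensional maximum. Expected enumerators for a fixed cover degree have also been computed for protograph ensembles \cite{ADR} and spatially coupled ensembles \cite{ZMS}.

An expectation bounds a typical code from one side only, since it may be dominated by rare graphs. For codewords and stopping sets, Rathi \cite{Rathi} used the second moment to show that a large fraction of regular codes are close to the average, under a hypothesis to be checked for each ensemble. For pseudocodewords we know of no corresponding result. The canonical completion of Vontobel and Koetter \cite{VK} gives pseudocodewords of sublinear pseudoweight, but it does not say how many there are at linear pseudoweight.

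In this paper we fix the design rate and take $k$ large. For large $M$, we prove that $\alpha=4/k$ is a sharp threshold. Above it, and away from $\alpha=1$, almost every code has growth rate exactly $G_M(\alpha)$. Below it, the typical growth rate falls away from $G_M$ in steps of height $\log k+O(1)$. We locate every step, and show that the lower bound in this staircase holds for every regular code. We also prove that the top of the curve $G_M$ is exact for each $M\ge2$, provided that it exceeds an explicit level.

Several ingredients are borrowed. Exactness is proved by small subgraph conditioning \cite{RW,Janson}; conditioning was suggested for weight distributions in \cite{Rathi}, and our Gaussian summation is of the kind in \cite{Rathi,MT}. The construction for all codes is a truncated canonical completion with many roots. The matching upper bound uses expansion repeatedly to spread the mass of a vector, an idea used for kernels of sparse matrices in \cite{GLR,GMM} and related to the analysis in \cite{FMSSW}. The main new steps are an overlap inequality that is uniform in $M$, an analysis of the types that determine $G_M$, and an inequality for the fundamental cone with asymptotically sharp constants.

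\section{Preliminaries and Notation}

Logarithms are natural. We write $h(q)$ for the entropy of a distribution, $H(Z)$ for that of a random variable, $h(\omega)$ for the binary entropy of $\omega\in[0,1]$, and $D(\cdot\|\cdot)$ for relative entropy.

Fix a rational $r\in(0,1)$, and consider integers $k$ for which $j=rk$ is an integer. The design rate is $1-r$. The ensemble has $n$ variable nodes of degree $j$ and $m=rn$ check nodes of degree $k$, with sockets matched uniformly at random. An event holds \emph{with high probability} (w.h.p.) if its probability tends to one as $n\to\infty$ with $k$ and $M$ fixed. Unless stated otherwise, $O(\cdot)$ and $o(\cdot)$ refer to the subsequent limit $k\to\infty$, and are uniform in $M$, $\alpha$ and the vectors or distributions considered.

As in \cite{Flanagan}, parallel edges are allowed and a check reads one entry per edge. The graph is simple with probability bounded away from zero as $n\to\infty$, so statements holding w.h.p.\ also hold for uniformly random simple graphs.

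\begin{definition}
Take a codeword of an $M$-cover of the Tanner graph, and let $z_i$ count the copies of variable $i$ labelled $1$. The vector $z$ is a \emph{degree-$M$ pseudocodeword}. If $z\neq0$, its \emph{AWGN-pseudoweight} is $w(z)=(\sum_i z_i)^2/\sum_i z_i^2$. Its \emph{type} is the empirical distribution of its entries.
\end{definition}

Let $\cV$ be the set of integer sums of $M$ binary words of length $k$ and even weight. The permutations defining a cover can be chosen separately on each edge. Hence $z$ is a degree-$M$ pseudocodeword if and only if every check reads a word of $\cV$. The \emph{fundamental cone} consists of the nonnegative vectors for which, at every check, each entry is at most the sum of the others.

Put $d(s)=\min(s,M-s)$. The next statement is an integer form of the familiar parity polytope inequalities \cite{FWK}.

\begin{proposition}\label{prop:local}
Every $z\in\cV$ has even sum and satisfies $2\max_i z_i\le\sum_i z_i$. Conversely, a word $z\in\{0,\dots,M\}^k$ with even sum belongs to $\cV$ if either
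\[
\text{(i) } \sum_i d(z_i)\ge M, \qquad\text{or}\qquad \text{(ii) } 2\max_i z_i\le\min\Big(M,\sum_i z_i\Big).
\]
\end{proposition}

\begin{IEEEproof}
The first claim holds for even-weight words and is preserved by addition.

For the converse, choose sets $A_i\subseteq\{1,\dots,M\}$ of sizes $z_i$ so as to minimize the size of the set $P$ of points covered an odd number of times. Then $|P|$ is even, and we must show that it is zero. Suppose that $u,u'\in P$ are distinct. In a minimizer no $A_i$ separates two points of $P$, since exchanging them in $A_i$ would remove both from $P$. So there is a set $V$ of odd size such that each point of $P$ lies in $A_i$ exactly when $i\in V$.

If two sets $A_i,A_l$ separated a point $v\notin P$ from $u$, exchanging $u$ and $v$ in $A_i$ would give a minimizer in which $A_l$ separates the oddly covered points $v$ and $u'$. Thus each $v\notin P$ differs from the pattern $V$ in at most one index, and
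\[
\sum_{i\in V}(M-z_i)+\sum_{i\notin V}z_i\le M-|P|<M .
\]
This contradicts (i). It also contradicts (ii), both when $|V|=1$ and when $|V|\ge3$.
\end{IEEEproof}

We use only Proposition~\ref{prop:local} and the permutation symmetry of $\cV$.\footnote{The enumerator in \cite[Proposition 1]{Flanagan} counts all words in $\{0,\dots,M\}^k$ that satisfy the parity and cone conditions. This set can be larger than $\cV$; for $M=2$ it contains $(2,2,2,0,\dots,0)$. It also satisfies Proposition~\ref{prop:local}, so our results hold under either convention.}

For a distribution $q$ on $\{0,\dots,M\}$, also called a type, let $Z\sim q$ and put
\[
\alpha(q)=\frac{(\E Z)^2}{\E Z^2},\qquad \omega(q)=\Prob(Z\text{ is odd}).
\]
Since $Z^2\le MZ$, and geometric distributions maximize entropy at a given mean,
\begin{equation}\label{eq:mean}
\E Z\le\alpha(q)M,\qquad h(q)\le\log\big(e(1+\E Z)\big).
\end{equation}
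For $\alpha>0$, the ensemble growth rate is
\begin{equation}\label{eq:G}
G_M(\alpha)=\max_{q:\,\alpha(q)=\alpha}f(q),\qquad f(q)=h(q)-r\min_\nu D(\nu\|q^k).
\end{equation}
Here $\nu$ ranges over the distributions on $\cV$ with all marginals $q$, and $f(q)=-\infty$ if there are none. This is the maximization in \cite[(22)--(23)]{Flanagan}, with the exponent of the generating-function coefficient written in entropy form. The function $f$ is upper semicontinuous. By the method of types, the expected number of pseudocodewords of type $q$ is at most $e^{nf(q)}$ times a polynomial in $n$.

\section{Growth Rate of the AWGN-Pseudoweight Distribution of a Typical Code}

Let $N(\alpha,\delta)$ be the number of degree-$M$ pseudocodewords $z\ne0$ with $|w(z)/n-\alpha|\le\delta$.

\begin{definition}
The \emph{lower} and \emph{upper typical growth rates} are
\begin{align*}
\Gl_M(\alpha)&=\sup\{g:\text{ for every }\delta>0,\ N(\alpha,\delta)\ge e^{gn}\text{ w.h.p.}\},\\
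\Gu_M(\alpha)&=\inf\{g:\text{ for some }\delta>0,\ N(\alpha,\delta)\le e^{gn}\text{ w.h.p.}\}.
\end{align*}
\end{definition}

Markov's inequality gives $\Gl_M\le\Gu_M\le G_M$. We say that $G_M$ is \emph{exact} at $\alpha$ if all three agree there. Our two main results are as follows.

\begin{theorem}\label{thm:threshold}
Fix $r$ and $\epsilon\in(0,1)$. There are $k_0$ and $C$ such that the following hold for $k\ge k_0$.
\begin{itemize}
\item[(a)] If $M\ge k\log k$ and $(4+\epsilon)/k\le\alpha\le1-\epsilon$, then $G_M$ is exact at $\alpha$.
\item[(b)] If $0<\alpha\le(4-\epsilon)/k$ and $M\ge k/\alpha$, then $\Gu_M(\alpha)\le G_M(\alpha)-\log k+C$.
\item[(c)] If $M\ge2$ and $G_M(\alpha)\ge\log(\lfloor M/2\rfloor+1)+\epsilon$, then $G_M$ is exact at $\alpha$.
\end{itemize}
\end{theorem}

Define $a_0=\infty$ and, for $T\ge1$,
\begin{equation}\label{eq:aT}
a_T=\frac{4}{1+r^{-1}+\dots+r^{-(T-1)}} .
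\end{equation}

\begin{theorem}\label{thm:stairs}
Fix $r$, an integer $T\ge1$, and $a\in(a_T,a_{T-1})$. There are $k_0$ and $C$ such that the following hold for $k\ge k_0$, $M\ge k^{T+1}$ and $\alpha=a/k$.
\begin{itemize}
\item[(a)] For each $\delta>0$ and all large $n$, \emph{every} $(j,k)$-regular Tanner graph satisfies
\[
\tfrac1n\log N(\alpha,\delta)\ge\log M-T\log k-C .
\]
\item[(b)] $\Gu_M(\alpha)\le\log M-T\log k+C$.
\item[(c)] $|G_M(\alpha)-\log M+\log k|\le C$.
\end{itemize}
\end{theorem}

Sections~\ref{sec:slack} and~\ref{sec:max} prove exactness. Sections~\ref{sec:cone} and~\ref{sec:constr} prove the remaining statements.

\subsection{Types whose expected multiplicity is attained}\label{sec:slack}

\begin{definition}
Fix $\eta>0$. A type $q$ is \emph{slack} if, for independent $Z_i\sim q$,
\[
\text{(S1)}\quad \Prob\Big(\sum_{i=1}^{k-3}d(Z_i)<M\Big)\le e^{-\sqrt k},
\qquad
\text{(S2)}\quad h(\omega(q))\ge r\log2+\eta .
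\]
\end{definition}

In this subsection $q$ is slack, $\Sigma$ is its support, and $k\ge k_0(r,\eta)$. The symbol $\varepsilon_k$ denotes any quantity that decays faster than every power of $k$, uniformly in $M$, $q$ and all other arguments.

\begin{lemma}\label{lem:tilt}
There is a distribution $\mu$ with support $\Sigma$ such that $\nu=\mu^k(\,\cdot\mid\cV)$ has all marginals equal to $q$. Pointwise,
\begin{equation}\label{eq:tilt}
\nu=(2+\varepsilon_k)\,1_{\cV}\,q^k,\qquad \nu_{12}=(1+\varepsilon_k)\,q\times q,
\end{equation}
where $\nu_{12}$ is the marginal on two coordinates. In particular, $f(q)\ge h(q)-r\log2-o(1)$.
\end{lemma}

\begin{IEEEproof}
Consider the compact convex set of distributions $\mu$ on $\Sigma$ with $|\mu/q-1|\le1/k$. Under $\mu^k$, condition on the values of at most two coordinates. By (S2), $|1-2\omega(\mu)|$ is bounded away from $1$, so the sum is even with probability $1/2+\varepsilon_k$. By (S1), condition (i) of Proposition~\ref{prop:local} fails with probability at most $e\cdot e^{-\sqrt k}$. The conditional probability of $\cV$ is therefore $1/2+\varepsilon_k$.

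Send $\mu$ to the normalization of $s\mapsto q(s)/\mu^k(\cV\mid Z_1=s)$. This map is continuous, and its values have the form $(1+\varepsilon_k)q$. Brouwer's theorem gives a fixed point. For this $\mu$ the marginals of $\nu$ equal $q$, and the same estimates give \eqref{eq:tilt}.
\end{IEEEproof}

The next lemma controls all overlaps between two pseudocodewords at once.

\begin{lemma}\label{lem:overlap}
Let $p$ be a distribution on $\Sigma^2$ whose marginals satisfy (S2) with $3\eta/4$ in place of $\eta$. For independent words $Z,Z'\sim\nu$, put
\[
I=D(p\|q\times q),\qquad J=\E\prod_{i=1}^k\frac{p(Z_i,Z_i')}{q(Z_i)q(Z_i')} .
\]
Then $\log J\le kI/(j+1)$.
\end{lemma}

\begin{IEEEproof}
Let $t_1,t_2,\tau$ be the means of $(-1)^s$, $(-1)^{s'}$ and $(-1)^{s+s'}$ for $(s,s')\sim p$. By \eqref{eq:tilt},
\[
J\le(4+\varepsilon_k)\,p^k(\text{both sums are even})=(1+\varepsilon_k)(1+t_1^k+t_2^k+\tau^k).
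\]
Since $|t_1|$ and $|t_2|$ are bounded away from $1$, we get $\log J\le\log(1+|\tau|^k)+\varepsilon_k$.

Suppose that $h((1-\tau)/2)\le\eta/4$. The mutual information between the parities of $s$ and $s'$ is then at least $r\log2+\eta/2$, and so is $I$. For large $k$,
\[
\frac{kI}{j+1}\ge\frac{j}{j+1}\log2+\frac\eta2\ge\log J .
\]
Otherwise $|\tau|^k=\varepsilon_k$, and the claim follows if $I\ge k^{-8}$.

Finally, suppose that $I<k^{-8}$. Put $g=p/(q\times q)-1$, and let $b$ be its norm in $L^1(q\times q)$. Pinsker's inequality gives $b^2\le2I$. Expand $J=\E\prod_i(1+g(Z_i,Z'_i))$. The linear terms vanish. By \eqref{eq:tilt}, each quadratic term is at most $\varepsilon_kb^2$, and each term of degree $l\ge3$ is at most $5b^l$. Hence
\[
J-1\le k^2\varepsilon_kb^2+5(kb)^3=o(1)\,I .
\]
This suffices, since $k\ge j+1$.
\end{IEEEproof}

We use the following form of small subgraph conditioning.

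\begin{lemma}[{\cite[Theorem 1]{Janson}}]\label{lem:ssc}
Let $X\ge0$ and $Y_1,Y_2,\dots$ be random variables depending on $n$, with $\E X>0$ and the $Y_\ell$ nonnegative integers. Let $\beta_\ell>0$ and $\zeta_\ell>-1$. Suppose that, as $n\to\infty$:
\begin{enumerate}
\item the $Y_\ell$ converge jointly to independent Poisson variables with means $\beta_\ell$;
\item under the measure with density $X/\E X$, they do so with means $\beta_\ell(1+\zeta_\ell)$;
\item $\E X^2/(\E X)^2\to\exp(\sum_\ell\beta_\ell\zeta_\ell^2)<\infty$.
\end{enumerate}
Then $X/\E X$ converges in distribution to an almost surely positive random variable.
\end{lemma}

\begin{proposition}\label{prop:slack}
For every $M$ and every slack type $q$, there are types $q_n\to q$ such that the number $X$ of degree-$M$ pseudocodewords of type $q_n$ satisfies $\frac1n\log X\to f(q)$ in probability.
\end{proposition}

\begin{IEEEproof}
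In this proof $k$, $M$ and $q$ are fixed, and asymptotic notation refers to $n\to\infty$. By (S2), $\Sigma$ contains both parities. Choose $q_n=q+O(1/n)$ to be the type of a vector in $\Sigma^n$ with even sum.

\emph{Lattices.} We will apply the lattice local limit theorem to the vector of symbol counts of a word drawn from $\nu$, and to the joint counts of two independent words. Give each symbol of $\Sigma^2$ its parity class in $\mathbb Z_2^2$. We claim that differences of joint count vectors generate all integer vectors with sum zero and total class zero, a sublattice of index $4$ in the vectors with sum zero.

By (S1), we may fix the first $k-3$ entries of both words so that Proposition~\ref{prop:local}(i) holds. The next two positions are then free, with the last one correcting the parities. We obtain $e_a+e_b-e_c-e_d$ whenever the classes of $a,b$ and of $c,d$ have the same sum. Choose a representative symbol in each class. Modulo these relations, any sum of two or more unit vectors reduces to the representative of its total class plus copies of the representative of class zero. This proves the claim. For one word, the same argument gives index $2$.

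\emph{First moment.} Write $\nu^m[q_n]$ for the probability that the $jn$ entries of $m$ independent words have type $q_n$, and use similar notation for other product measures. A fixed vector of type $q_n$ places a uniformly random sequence of that type on the check sockets. On the valid sequences of this type, $\nu^m/q^{jn}$ is a constant $\Xi$, with $\log\Xi=mD(\nu\|q^k)+O(1)$. Thus
\[
\E X=\binom{n}{nq_n}\frac{\nu^m[q_n]}{\Xi\,q^{jn}[q_n]}=\exp\big(nh(q)-mD(\nu\|q^k)+O(\log n)\big).
\]
On $\cV\cap\Sigma^k$, the function $\log(\nu/q^k)$ is a sum of functions of single coordinates. So every competitor $\nu'$ in \eqref{eq:G} has $D(\nu'\|q^k)=D(\nu'\|\nu)+D(\nu\|q^k)$. Hence $\E X=e^{nf(q)+O(\log n)}$.

\emph{Second moment.} The same calculation for pairs gives
\begin{equation}\label{eq:second}
\frac{\E X^2}{(\E X)^2}=\sum_p\frac{A_n(p)\,B(p)}{A_{jn}(p)},\qquad
A_s(p)=\frac{(q\times q)^s[p]}{q^s[q_n]^2},\qquad
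B(p)=\frac{(\nu\times\nu)^m[p]}{\nu^m[q_n]^2},
\end{equation}
where $p$ ranges over joint types of length $n$ with both marginals $q_n$.

Let $L=|\Sigma|-1$. Choose an orthonormal basis $\phi_0=1,\phi_1,\dots,\phi_L$ of $L^2(q)$ such that $\E_\nu\phi_a(Z_1)\phi_b(Z_2)=\lambda_a1_{a=b}$. Then $\lambda_0=1$, and \eqref{eq:tilt} gives $\sum_{a\ge1}\lambda_a^2=\varepsilon_k$. For $(a,b)\ne(0,0)$, the sums $\sum_i\phi_a(Z_i)\phi_b(Z_i')$ are centered and uncorrelated under $\nu\times\nu$. Their variances are $k\sigma_{ab}^2$, where $\sigma_{ab}^2=1+(k-1)\lambda_a\lambda_b$.

Parametrize $p$ by $y_{ab}=\sqrt n\sum_{s,s'}p(s,s')\phi_a(s)\phi_b(s')$ for $a,b\ge1$. These points lie on a translated lattice with cell volume $vn^{-L^2/2}$, for a constant $v$. For bounded $y$ and $s\in\{n,jn\}$, the local limit theorem gives
\[
A_s(p)\sim\frac{v\,e^{-s|y|^2/(2n)}}{(2\pi s)^{L^2/2}},\qquad
B(p)\sim\frac{v}{(2\pi jn)^{L^2/2}}\prod_{a,b\ge1}\frac{e^{-jy_{ab}^2/(2\sigma_{ab}^2)}}{\sigma_{ab}} .
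\]
In $B(p)$, the lattice index $4$ cancels the two indices $2$.

For the remaining terms, tilt $\nu\times\nu$ by the product in Lemma~\ref{lem:overlap}, and call the normalized result $\widetilde\nu$. Then
\[
(\nu\times\nu)^m[p]=J^me^{-jnI}\,\widetilde\nu^{\,m}[p],\qquad J^m\le e^{jnI/(j+1)} .
\]
For $p$ in a small fixed neighborhood of $q\times q$, the distribution $\widetilde\nu$ has a fixed support with masses bounded below. The standard Fourier bound then gives $\widetilde\nu^{\,m}[p]=O(n^{-(L^2+2L)/2})$ uniformly. Stirling's formula gives $A_s(p)=\Theta(n^{-L^2/2}e^{-sI})$ there. So the summand in \eqref{eq:second} is $O(n^{-L^2/2}e^{-nI/(j+1)})$, and $nI\ge c|y|^2$ for a constant $c>0$ by Pinsker's inequality. Outside the neighborhood the same bound holds with a polynomial prefactor, so those terms are exponentially small. Dominated convergence now yields
\begin{align}
\frac{\E X^2}{(\E X)^2}&\to\prod_{a,b\ge1}\int\frac{e^{-(1-j+j/\sigma_{ab}^2)y^2/2}}{\sqrt{2\pi}\,\sigma_{ab}}\,dy\notag\\
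&=\prod_{a,b\ge1}\big(1-(j-1)(k-1)\lambda_a\lambda_b\big)^{-1/2}.\label{eq:ratio}
\end{align}

\emph{Cycles.} Let $Y_\ell$ count cycles of length $2\ell$, for $\ell\ge1$. In the ensemble these counts are asymptotically independent and Poisson, with means $\beta_\ell=((j-1)(k-1))^\ell/(2\ell)$.

The measure weighted by $X$ is generated as follows. Label the variables by a uniform vector of type $q_n$. Label the check sockets according to $\nu^m$, conditioned on type $q_n$. Match sockets with equal labels uniformly. The conditioning event has inverse polynomial probability, so the empirical distribution of the check words still converges to $\nu$.

With indices read cyclically, the expected number of rooted directed cycles with variable labels $s_1,\dots,s_\ell$ is therefore asymptotic to
\[
\prod_{i=1}^\ell\frac{nq(s_i)j(j-1)\cdot mk(k-1)\nu_{12}(s_i,s_{i+1})}{(jnq(s_i))^2}
=\big((j-1)(k-1)\big)^\ell\prod_{i=1}^\ell\frac{\nu_{12}(s_i,s_{i+1})}{q(s_i)} .
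\]
Summing over labels and dividing by $2\ell$ gives $\beta_\ell(1+\zeta_\ell)$, where $\zeta_\ell=\sum_{a\ge1}\lambda_a^\ell$. Since $\nu_{12}>0$ on $\Sigma^2$, we have $\zeta_\ell>-1$. The count factorizes for vertex-disjoint cycles. A union of distinct cycles that are not disjoint has more edges than vertices and contributes $O(1/n)$. Thus all joint factorial moments have the required Poisson limits.

Finally, expanding the logarithm of \eqref{eq:ratio} gives $\sum_\ell\beta_\ell\zeta_\ell^2$. Lemma~\ref{lem:ssc} completes the proof.
\end{IEEEproof}

\subsection{The maximizing types are slack}\label{sec:max}

By Proposition~\ref{prop:slack}, $G_M$ is exact wherever a maximizer in \eqref{eq:G} is slack. Words of $\cV$ have even sum, so $D(\nu\|q^k)\ge-\log q^k(\text{even sum})$. With $\omega=\omega(q)$, this gives
\begin{equation}\label{eq:psi}
f(q)\le h(q)-h(\omega)+\psi(\omega)\le H(\lfloor Z/2\rfloor)+\psi(\omega),\qquad
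\psi(\omega)=h(\omega)+r\log\frac{1+|1-2\omega|^k}{2}.
\end{equation}
If $\psi(\omega)\ge2\eta$, then $h(\omega)\ge2\eta$, and so $|1-2\omega|^k=o(1)$. Thus, for large $k$,
\begin{equation}\label{eq:S2}
\psi(\omega)\ge2\eta\quad\Longrightarrow\quad\psi(\omega)=h(\omega)-r\log2+o(1)\ \text{ and (S2) holds}.
\end{equation}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:threshold}(c)]
Let $q$ be a maximizer. By \eqref{eq:psi}, $\psi(\omega)\ge\epsilon$, so (S2) holds with $\eta=\epsilon/2$.

At most $2\lceil M/8\rceil\le\lfloor M/2\rfloor+1$ symbols have $d(s)<M/8$. With $p=\Prob(d(Z)\ge M/8)$, it follows that
\[
f(q)\le h(q)\le\log(\lfloor M/2\rfloor+1)+h(p)+p\log2 .
\]
Hence $p$ is bounded below in terms of $\epsilon$. The probability that fewer than eight of $k-3$ samples have $d(Z_i)\ge M/8$ is exponentially small in $k$, which gives (S1).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:threshold}(a)]
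Let $H^*=\max\{h(q):\alpha(q)=\alpha\}$. Both $\alpha M$ and $M/k$ are at least $\log k$.

\emph{Step 1: lower bounds on $H^*$.} We claim that
\begin{equation}\label{eq:Hstar}
H^*\ge\log(\alpha M)-O(1),\qquad\text{and}\qquad H^*\ge\log(e\alpha M/4)-o(1)\ \text{ if }\alpha\le k^{-1/2}.
\end{equation}
Given $Z'$, let $Z=M-Z'$ with probability $\theta$ and $Z=Z'$ otherwise, the choice being independent of $Z'$. By concavity, $H(Z)\ge H(Z')$.

For the first bound, take $Z'$ uniform on the integers in $[0,\epsilon\alpha M/8]$. The ratio $(\E Z)^2/\E Z^2$ is at most $32\alpha/49$ when $\theta=\alpha/8$, and at least $1-\epsilon$ when $\theta=1$. It therefore equals $\alpha$ for some $\theta$.

For the second, take $Z'$ geometric with mean $\theta M$, conditioned to be at most $M$, where $\alpha/8\le\theta\le\alpha$. Then
\[
\E Z=(2+o(1))\theta M,\qquad \E Z^2=(1+o(1))\theta M^2,\qquad H(Z')=\log(e\theta M)+o(1).
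\]
The ratio equals $\alpha$ for some $\theta=(1/4+o(1))\alpha$, which proves \eqref{eq:Hstar}.

\emph{Step 2: if $\alpha(q)=\alpha$ and $h(q)\ge H^*-o(1)$, then (S1) holds.} Put $u=M/k$. We have $H(d(Z))\ge h(q)-h(\Prob(Z>M/2))$, and $\Prob(Z>M/2)\le2\alpha$ by \eqref{eq:mean}. Use the second bound in \eqref{eq:Hstar} when $\alpha\le k^{-1/2}$, and the first otherwise. In both cases, for large $k$,
\[
H(d(Z))\ge\log u+1+\epsilon/5 .
\]
Let $g(s)=\min(s/u,2\log k)$. Then $\sum_{0\le s\le M/2}e^{-g(s)}\le u+1+M/k^2=(1+o(1))u$. Gibbs' inequality gives $\E g(d(Z))\ge1+\epsilon/6$. The event in (S1) implies $\sum_{i\le k-3}g(d(Z_i))<k$. By Hoeffding's inequality its probability is $\exp(-\Omega(k/\log^2k))$.

\emph{Step 3: every $q$ with $\alpha(q)=\alpha$ satisfies}
\begin{equation}\label{eq:smooth}
H(\lfloor Z/2\rfloor)+\log2\le H^*+o(1).
\end{equation}
We may assume that the left side is at least $H^*$. Then \eqref{eq:mean} and \eqref{eq:Hstar} give $h(q)=\log(\alpha M)+O(1)$ and $\E Z=\Theta(\alpha M)$. Applying the entropy bound in \eqref{eq:mean} conditionally on $Z\ne M$ gives $h(q)\le(1-q(M))\log(\alpha M)+O(1)$. Hence $q(M)=o(1)$.

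Let $\bar Z=\min(2\lfloor Z/2\rfloor+b,M)$, where $b$ is an independent fair bit. Let $\bar q$ and $\bar\mu$ be its distribution and mean. Then $h(\bar q)\ge H(\lfloor Z/2\rfloor)+\log2-o(1)$. Since $|\bar Z-Z|\le1$, we also have $\alpha(\bar q)=(1+o(1))\alpha\le1-\epsilon/2$.

To restore the ratio, mix $\bar q$ with a uniform distribution, giving the latter weight $\theta$.
\begin{itemize}
\item Using the integers in $[0,\bar\mu/4]$ multiplies the ratio by at most $(1-3\theta/4)^2/(1-\theta)=1-\theta/2+O(\theta^2)$.
\item Using the integers in $[(1-\epsilon/8)\bar\mu,\bar\mu]$ multiplies it by at least $(1-\theta\epsilon/8)^2/(1-\theta\epsilon/2)=1+\theta\epsilon/4+O(\theta^2)$.
\end{itemize}
So one of these mixtures, with $\theta=o(1)$, has ratio exactly $\alpha$. Both components have entropy $\log(\alpha M)+O(1)$. By concavity the mixture has entropy at least $h(\bar q)-o(1)$, which proves \eqref{eq:smooth}.

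\emph{Step 4: conclusion.} Take $\eta=(1-r)/4$. A type attaining $H^*$ has $h(\omega)\ge\log2-o(1)$ by \eqref{eq:smooth}, and satisfies (S1) by Step 2. It is slack, so Lemma~\ref{lem:tilt} gives
\[
G_M(\alpha)\ge H^*-r\log2-o(1).
\]
Now let $q$ attain $G_M(\alpha)$. By \eqref{eq:psi} and \eqref{eq:smooth}, $\psi(\omega)\ge(1-r)\log2-o(1)\ge2\eta$. Then \eqref{eq:S2} gives (S2), and with \eqref{eq:psi} it gives $h(q)\ge H^*-o(1)$. Step 2 gives (S1).
\end{IEEEproof}

\subsection{An inequality for the fundamental cone}\label{sec:cone}

Write $\bar x$ for the mean of the entries of $x$, and $x(S)=\sum_{i\in S}x_i$.

\begin{proposition}\label{prop:cone}
Fix $T\ge1$ and let $k$ be large. With high probability, every nonzero $x$ in the fundamental cone satisfies
\begin{equation}\label{eq:cone}
\frac{n}{k\,w(x)}\le\frac1{a_T}+o(1)+\frac{2\|x\|_\infty}{k\,j^T\,\bar x}.
\end{equation}
\end{proposition}

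Put $Q=jk$, $\Lambda=\log^2k$ and $y_1=\log\log k$. Let $\cN(S)$ be the set of checks adjacent to $S$, and let $e(B,U)$ count the edges between checks $B$ and variables $U$. We suppress the rounding of set sizes proportional to $n$, whose relative effect vanishes as $n\to\infty$. We first collect the properties of the graph that are needed.

\begin{lemma}\label{lem:graph}
For large $k$, the following hold w.h.p.
\begin{itemize}
\item[(E1)] If $|S|\le n/Q$, then $|\cN(S)|\ge(j-\Lambda)|S|$.
\item[(E2)] If $|S|=\rho n$ with $Q^{-T-1}\le\rho\le1/Q$, then $e(\cN(S),U)\le\Lambda|S\cup U|$ for all $U$ disjoint from $S$.
\item[(E3)] For $S$ as in (E2), at most $\Lambda(\rho+(Q\rho)^2)n$ variables outside $S$ have two or more edges to $\cN(S)$.
\item[(E4)] Let $S\subseteq W$, $|S|=k^{-11/10}n$ and $|W|=y_1n/k$. Let $B$ consist of the checks with exactly one edge to $W$, that edge ending in $S$. Then $|B|\ge k^{-1/5}n$, and for all $U$ disjoint from $W$,
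\[
e(B,U)\le(1+o(1))\,k|B||U|/n+\Lambda|W\cup U| .
\]
\end{itemize}
\end{lemma}

\begin{IEEEproof}
For (E1), expose the edges of a set of size $s$ one by one. Each reaches a previously reached check with conditional probability at most $ks/n$. With $b=\lfloor\Lambda\rfloor$ and $k$ large, the probability of a violation at size $s$ is at most
\[
\binom ns\binom{js}{bs}\Big(\frac{ks}n\Big)^{bs}\le\Big[\frac{en}s\Big(\frac{eQs}{bn}\Big)^b\Big]^s\le\Big(\frac{Qs}{2n}\Big)^s .
\]
The sum over $1\le s\le n/Q$ tends to zero as $n\to\infty$.

In each remaining statement, let $v\ge Q^{-T-1}n$ be the size of the union of the chosen variable sets. There are at most $\binom nv3^v=e^{O(v\log k)}$ choices. It therefore suffices to bound each failure probability by $\exp(-\Omega(v\log^{3/2}k))$. For a hypergeometric variable $R$ and $0<\theta\le1$, the Chernoff bound gives
\begin{equation}\label{eq:chernoff}
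\Prob\big(R\ge(1+\theta)\E R+t\big)\le e^{-\theta t/2}.
\end{equation}

Condition on the edges of $S$. At most a fraction $k\rho$ of the unused check sockets belong to $\cN(S)$. So $e(\cN(S),U)$ is hypergeometric with mean at most $Q\rho|U|\le v$, and \eqref{eq:chernoff} with $\theta=1$ proves (E2).

For an integer $u\ge\Lambda(\rho+(Q\rho)^2)n$, the probability that some $u$ variables outside $S$ each have two edges to $\cN(S)$ is at most
\[
\binom nu\binom j2^u(k\rho)^{2u}\le(e/\Lambda)^u\le e^{-\Lambda|S|} .
\]
This proves (E3).

For (E4), we have $\E|B|\ge j|S|e^{-2y_1}\ge2k^{-1/5}n$. Exchanging two check sockets changes $|B|$ by at most $2$. Exposing only the $j|W|\le y_1n$ edges of $W$, Azuma's inequality gives
\[
\Prob\big(|B|<k^{-1/5}n\big)\le\exp\big(-k^{-2/5}n/(8y_1)\big).
\]
This suffices, because here $v=y_1n/k$. Given those edges, $e(B,U)$ is hypergeometric with mean $(k-1)|B||U|/(n-|W|)$. Apply \eqref{eq:chernoff} with $\theta=(\log k)^{-1/2}$ and $t=\Lambda|W\cup U|$.
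\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:cone}]
Assume (E1)--(E4). Scale $x$ so that $\bar x=1/k$, and order its entries decreasingly. Define
\[
\Phi(\rho)=\int_0^\rho x_{\lceil sn\rceil}\,ds,\qquad
\Psi_t(y)=kj^t\,\Phi\Big(\frac{y}{kQ^t}\Big)\quad(0\le t\le T,\ 0\le y\le k).
\]
These functions are nondecreasing, concave and zero at the origin. As $y$ runs over $[1/j,k]$, the argument of $\Phi$ runs over $[Q^{-t-1},Q^{-t}]$. We have
\begin{equation}\label{eq:scales}
\frac{n}{kw(x)}=k\int_0^1\Phi'(\rho)^2\,d\rho,\qquad k\,\Phi'(\rho)^2\,d\rho=r^{-t}\,\Psi_t'(y)^2\,dy .
\end{equation}
We will show that each scale $t<T$ contributes at most $r^{-t}/4+o(1)$.

\emph{Step 1: comparing adjacent scales.} Let $S$ index the $\rho n$ largest entries, where $Q^{-T-1}\le\rho\le1/Q$. At each check of $\cN(S)$, twice the largest entry is at most the sum of all entries. By (E1), these largest entries add up to at least
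\[
\int_0^\infty\big|\cN(\{i\in S:x_i>\tau\})\big|\,d\tau\ge(j-\Lambda)x(S).
\]
The edges from $S$ contribute $jx(S)$ to the check sums, so
\begin{equation}\label{eq:push}
(j-2\Lambda)x(S)\le\sum_{i\notin S}x_i\,e(\cN(S),\{i\}).
\end{equation}
A level set $\{i:x_i>\tau\}$ that meets the complement of $S$ contains $S$. Integrating (E2) over $\tau$ therefore shows that the variables in any $U$ disjoint from $S$ contribute at most $\Lambda x(S\cup U)$ to the right side of \eqref{eq:push}.

At most $Q|S|$ variables, including those of $S$, are adjacent to $\cN(S)$. First let $U$ be all such variables outside $S$. Next let $U$ be the set in (E3), and count the other variables once each. These choices give
\begin{align}
(j-2\Lambda)\Phi(\rho)&\le\Lambda\,\Phi(Q\rho),\label{eq:R1}\\
(j-2\Lambda)\Phi(\rho)&\le\Phi(Q\rho)+\Lambda\,\Phi\big(2\Lambda(\rho+(Q\rho)^2)\big),\label{eq:R2}
\end{align}
where $\Phi$ is taken to be constant beyond $1$.

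Iterating \eqref{eq:R1} gives $\Phi(Q^{-t})\le(2\Lambda/j)^t/k$ for $t\le T+1$. By monotonicity and concavity,
\begin{equation}\label{eq:crude}
\Psi_t(y)\le(2\Lambda)^{T+1}\min(y,1)\qquad(1/j\le y\le k).
\end{equation}
Put $y_0=k^{-1/20}$. For $y_0\le y\le1/y_0$ and $t<T$, apply \eqref{eq:R2} with $\rho=y/(kQ^{t+1})$. Since $2\Lambda y(1/Q+Q\rho)\le k^{-1/2}$, we get
\[
(1-2\Lambda/j)\Psi_{t+1}(y)\le\Psi_t(y)+\Lambda\Psi_t(k^{-1/2}).
\]
Together with \eqref{eq:crude}, this yields
\begin{equation}\label{eq:fine}
\Psi_t(y)\le\Psi_0(y)+O(k^{-2/5})\qquad(t\le T,\ y_0\le y\le1/y_0).
\end{equation}

\emph{Step 2: the scale $t=0$.} Apply (E4) with $S$ and $W$ indexing the largest entries. Let $u=1-\Psi_0(y_1)$ be the fraction of the total mass outside $W$. At each check of $B$, the entries outside $W$ add up to at least $x_{|S|}$. Integrating (E4) over level sets gives
\[
|B|\,x_{|S|}\le\sum_{i\notin W}x_i\,e(B,\{i\})\le(1+o(1))|B|\,u+\Lambda n/k .
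\]
As $|B|\ge k^{-1/5}n$, we get $\Psi_0'(y)\le u+o(1)$ for $y>k^{-1/10}$. Also $\Psi_0(k^{-1/10})=o(y_0)$ by \eqref{eq:crude}. Hence \eqref{eq:fine} gives, for every $t\le T$,
\begin{equation}\label{eq:three}
\Psi_t(y_0)\le(u+o(1))y_0,\qquad\Psi_t(y_1)\le1-u+o(1),\qquad\Psi_t(1/y_0)\le1+o(1).
\end{equation}

\emph{Step 3: summing.} Concavity gives $\Psi_t'(y)\le\Psi_t(y)/y$. By \eqref{eq:crude}, the integrals of $\Psi_t'^2$ over $[1/j,y_0]$ and $[1/y_0,k]$ are $o(1)$. By \eqref{eq:three}, the integral over $[y_1,1/y_0]$ is $O(1/y_1)=o(1)$, and
\[
\int_{y_0}^{y_1}\Psi_t'(y)^2\,dy\le\frac{\Psi_t(y_0)}{y_0}\,\Psi_t(y_1)\le u(1-u)+o(1)\le\frac14+o(1).
\]
Put $\rho_0=1/(y_0kQ^T)$. By \eqref{eq:scales} and \eqref{eq:aT}, the range $\rho\ge\rho_0$ contributes at most $1/a_T+o(1)$. The range $\rho<\rho_0$ contributes at most
\[
k\|x\|_\infty\Phi(\rho_0)=\|x\|_\infty\,j^{-T}\Psi_T(1/y_0)\le2\|x\|_\infty\,j^{-T}.
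\]
Since $k\bar x=1$, this proves \eqref{eq:cone}.
\end{IEEEproof}

Now suppose that $k\alpha\le a_T-\epsilon$ for a fixed $\epsilon>0$. Take $\delta=\min(\alpha,\epsilon/(2k))$, and let $z$ be counted by $N(\alpha,\delta)$. The last term of \eqref{eq:cone} must then be at least a fixed fraction of the left side. Since $\|z\|_\infty\le M$ and $w(z)\le2\alpha n$, this forces $\bar z=O(\alpha M/k^T)$. There are at most $(e(1+\mu))^n$ nonnegative integer vectors of length $n$ with mean at most $\mu$. Therefore
\begin{equation}\label{eq:upper}
\Gu_M(\alpha)\le\log\big(1+\alpha M/k^T\big)+O(1)\qquad\text{if }k\alpha\le a_T-\epsilon .
\end{equation}

\subsection{Two constructions}\label{sec:constr}

The first construction shows that the ensemble average has no steps of height $\log k$.

\begin{lemma}\label{lem:annealed}
If $\alpha\le4/k$ and $\alpha M\ge k$, then $G_M(\alpha)\ge\log(\alpha M)-O(1)$.
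\end{lemma}

\begin{IEEEproof}
Put $\theta=\alpha/4$, $p=k\theta/2$ and $L=2\lfloor M/8\rfloor$. Let $\sigma\in\{0,1\}^k$ be a uniform word of weight two with probability $p$, and zero otherwise. Let $U_1,\dots,U_k$ be independent and uniform on $[u,2u]$, where $u=c\theta L$ and $1/4\le c\le1/2$. Let $\nu$ be the distribution of the word
\[
Z_i=L\sigma_i+2\lceil U_i\rceil\qquad(1\le i\le k).
\]
Both summands satisfy the cone inequalities, and the entries are even and at most $M/2$. By Proposition~\ref{prop:local}(ii), $\nu$ is supported on $\cV$.

Its marginal $q$ has $h(q)\ge\log u$ and $\alpha(q)=(1+o(1))(1+3c)^2\theta$. By continuity, some $c$ gives $\alpha(q)=\alpha$. Replacing $\sigma$ by independent bits of mean $\theta$ turns $\nu$ into $q^k$. The data processing inequality therefore gives
\[
D(\nu\|q^k)\le-k\log(1-\theta)+p\log\frac1{(k-1)\theta}=O(1),
\]
since $(k-1)\theta\ge p$. Substitute in \eqref{eq:G}.
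\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:threshold}(b)]
Combine Lemma~\ref{lem:annealed} with \eqref{eq:upper} for $T=1$.
\end{IEEEproof}

The second construction works in every regular graph.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:stairs}]
(a) Call two variables adjacent if they share a check. Put $b=k-2$ and $\ell=\lfloor M/(8b^T)\rfloor$. Fix $\gamma\in(0,1)$ with $(1+\gamma/2)^2a_T<a$. For a set $S$ of variables and a vector $\xi\in\{0,\dots,\lfloor\gamma\ell\rfloor\}^n$, define
\[
x_i=b^{\,T-\min(T,\operatorname{dist}(i,S))},\qquad z_i=2(\ell x_i+\xi_i),
\]
with $\operatorname{dist}(i,\emptyset)=\infty$. At a check containing $i$, each of the other $b+1$ entries of $x$ is at least $\max(1,x_i/b)$. Their sum is at least $x_i+1$, so $z$ lies in the fundamental cone. Its entries are even and at most $M/2$. By Proposition~\ref{prop:local}(ii), it is a degree-$M$ pseudocodeword.

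Starting from $S=\emptyset$, add variables to $S$ in a fixed order. Each addition changes a number of entries bounded independently of $n$. Let $n_t$ count the variables at distance $t$ from $S$, and stop when $\sum_{t<T}n_tb^{T-t}$ first reaches $n$. At that point $\sum_ix_i$ is at most $2n$ plus a quantity independent of $n$.

Since $n_{t+1}\le Qn_t$, the sequences $n_tQ^{-t}$ and $b^{T-t}$ are both nonincreasing. Chebyshev's sum inequality with weights $Q^tb^{T-t}$ gives
\[
\frac{\sum_{t<T}n_tb^{2(T-t)}}{\sum_{t<T}n_tb^{T-t}}
\ge\frac{\sum_{t<T}Q^tb^{2(T-t)}}{\sum_{t<T}Q^tb^{T-t}}
=(1+o(1))\frac{4k}{a_T},
\]
because $b^2/Q\to1/r$. At the final set, for large $k$ and then large $n$, every $\xi$ therefore gives
\[
\frac{w(z)}n\le\frac{(\sum_ix_i+\gamma n)^2}{n\sum_ix_i^2}\le(1+o(1))\Big(1+\frac\gamma2\Big)^2\frac{a_T}k<\alpha .
\]
At $S=\emptyset$, the entries of $z$ are within a factor $2$ of each other, so $w(z)/n\ge1/2>\alpha$.

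All entries lie in $[2,M]$. For large $n$, each addition thus changes $w(z)/n$ by less than $\delta$, and every $\xi$ gives $|w(z)/n-\alpha|\le\delta$ at some stage. There are at most $n+1$ stages, and $\xi\mapsto z$ is injective at each. Hence $N(\alpha,\delta)\ge(\gamma\ell)^n/(n+1)$, which proves (a).

(b) and (c) By \eqref{eq:mean}, $\Gu_M(\alpha)\le G_M(\alpha)\le\log(M/k)+O(1)$. For $T=1$, this and (a) prove both parts. For $T\ge2$, part (b) is \eqref{eq:upper} with $T-1$ in place of $T$, and Lemma~\ref{lem:annealed} gives the lower bound in (c).
\end{IEEEproof}

\section{Examples and Discussion}

At design rate $1/2$, the steps occur at $a_T=4/(2^T-1)$. For fixed $a$, and $k$ and $M$ as in Theorem~\ref{thm:stairs}, the growth rates at $\alpha=a/k$ are as follows, up to additive constants.

\begin{center}
\begin{tabular}{c|c|c}
Range of $a$ & Ensemble average & Typical code, and best regular code\\ \hline
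$a>4$ & $\log M-\log k$ & $\log M-\log k$\\
$4/3<a<4$ & $\log M-\log k$ & $\log M-2\log k$\\
$4/7<a<4/3$ & $\log M-\log k$ & $\log M-3\log k$\\
$4/15<a<4/7$ & $\log M-\log k$ & $\log M-4\log k$
\end{tabular}
\end{center}

Theorem~\ref{thm:threshold}(c) applies to the cover degrees $M=2$ and $M=3$ plotted in \cite{Flanagan}. At rate $1/2$ and large $k$, types near the uniform one are slack. By Lemma~\ref{lem:tilt} and \eqref{eq:psi}, the uniform type has $f=\log(M+1)-\frac12\log2+o(1)$, which exceeds $\log2$ in both cases. So $G_2$ is exact on an interval around $\alpha=3/5$, and $G_3$ on an interval around $\alpha=9/14$.

The constant $4$ has a simple interpretation. The types used in \eqref{eq:Hstar} have a few entries near $M$ on a background of mean about $\alpha M/4$. The background at a check can support an isolated large entry when $k\alpha M/4>M$. Below this point, Lemma~\ref{lem:annealed} keeps the average high by making the large entries meet in pairs at checks, which requires an exceptional graph. The construction that works in every graph instead surrounds each large entry with shells of decreasing height. Each shell lowers the background by a factor of about $k$, and so costs $\log k$ in entropy per symbol. Proposition~\ref{prop:cone} shows that a typical graph offers nothing essentially cheaper.

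We have not computed $k_0$, and we make no claim about the $(3,6)$ and $(4,8)$ ensembles. On the steps below the threshold, the typical growth rate is determined only up to an additive constant, and we have not shown that $\Gl_M=\Gu_M$ there. The transitions at $a=a_T$, and the full range of exactness for small $M$, are not determined here.

\begin{thebibliography}{99}

\bibitem{Flanagan}
M. F. Flanagan, ``Exposing pseudoweight layers in regular LDPC code ensembles,'' arXiv:0908.1298, 2009.

\bibitem{VK}
P. O. Vontobel and R. Koetter, ``Graph-cover decoding and finite-length analysis of message-passing iterative decoding of LDPC codes,'' arXiv:cs/0512078, 2005.

\bibitem{FWK}
J. Feldman, M. J. Wainwright, and D. R. Karger, ``Using linear programming to decode binary linear codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~3, pp.~954--972, 2005.

\bibitem{ADR}
S. Abu-Surra, D. Divsalar, and W. E. Ryan, ``Enumerators for protograph-based ensembles of LDPC and generalized LDPC codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~2, pp.~858--886, 2011.

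\bibitem{ZMS}
C. Zhou, D. G. M. Mitchell, and R. Smarandache, ``Free pseudodistance growth rates for spatially coupled LDPC codes over the BEC,'' arXiv:1809.04253, 2018.

\bibitem{Rathi}
V. Rathi, ``On the asymptotic weight and stopping set distribution of regular LDPC ensembles,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~9, pp.~4212--4218, 2006.

\bibitem{RW}
R. W. Robinson and N. C. Wormald, ``Almost all cubic graphs are Hamiltonian,'' \emph{Random Structures Algorithms}, vol.~3, pp.~117--125, 1992.

\bibitem{Janson}
S. Janson, ``Random regular graphs: asymptotic distributions and contiguity,'' \emph{Combin. Probab. Comput.}, vol.~4, pp.~369--405, 1995.

\bibitem{MT}
R. Mori and T. Tanaka, ``Central approximation in statistical physics and information theory,'' arXiv:1202.0655, 2012.

\bibitem{GLR}
V. Guruswami, J. R. Lee, and A. Razborov, ``Almost Euclidean subspaces of $\ell_1^N$ via expander codes,'' \emph{Combinatorica}, vol.~30, pp.~47--68, 2010.

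\bibitem{GMM}
V. Guruswami, P. Manohar, and J. Mosheiff, ``$\ell_p$-spread and restricted isometry properties of sparse random matrices,'' arXiv:2108.13578, 2021.

\bibitem{FMSSW}
J. Feldman, T. Malkin, R. A. Servedio, C. Stein, and M. J. Wainwright, ``LP decoding corrects a constant fraction of errors,'' \emph{IEEE Trans. Inf. Theory}, vol.~53, no.~1, pp.~82--89, 2007.

\end{thebibliography}

\end{document}
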